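# A sharp convergence criterion for Gauss-Newton's method under pointwise conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semi-local theorem of Li, Hu and Wang for Gauss-Newton's method requires an inequality, with a constant $\kappa<1$, which couples the residual at each point with the derivative at every other point. For systems between Euclidean spaces with locally Lipschitz derivatives, we replace this inequality, together with their Lipschitz and rank assumptions, by nondecreasing radial bounds on two pointwise quantities. The resulting criterion recovers their theorem, and both the criterion and its error estimates are optimal for every choice of the bounds. Under their Lipschitz and rank assumptions and the pointwise form of their inequality, the admissible first step is of order $1-\kappa$, whereas their Kantorovich and Smale type thresholds are of order $(1-\kappa)^2$. Under the same Lipschitz and rank assumptions, we also give a criterion which needs only that Wedin's curvature be at most $\kappa<1$. It measures the first step in the image space and is optimal within a factor $3/2$. It yields a point estimate for analytic systems of constant rank with curvature below one and residual of any size.

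**Keywords:** Gauss-Newton's method; Majorizing sequence; Convergence criterion; Residual curvature; Point estimate.

## 1 Introduction

Consider a system $F(x)=0$, where $F:\Omega\subseteq\mathbb R^m\to\mathbb R^l$ has a continuous derivative $DF$ and both spaces carry the Euclidean norm. Writing $A^\dagger$ for the Moore-Penrose inverse of $A$, put
$$\Psi(x)=DF(x)^\dagger F(x),\qquad P(x)=DF(x)DF(x)^\dagger,\qquad N(x)=(I-P(x))F(x).$$
The zeros of $\Psi$ are the stationary points of $\|F\|^2$, and Gauss-Newton's method for finding them is
$$x_{n+1}=x_n-\Psi(x_n),\qquad n=0,1,2,\dots. \tag{1.1}$$
A semi-local theorem says how small $\beta=\|\Psi(x_0)\|$ must be, given information on $F$ around $x_0$, for (1.1) to converge.

For invertible derivatives, the basic theorems of this kind are those of Kantorovich and Smale [15], which Wang [16] unified by means of Lipschitz conditions with $L$ average. Surjective derivatives were treated by Shub and Smale [14]. In both cases $N=0$. In general the normal residual $N$ survives each step and has to be controlled. One approach, taken by Dedieu and Shub [6], Dedieu and Kim [5] and Xu and Li [17], is to assume that it is small. Another, going back to Deuflhard and Heindl [7] and Häußler [10], is to assume that for some $\kappa\in[0,1)$
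$$\|DF(y)^\dagger N(x)\|\le\kappa\|x-y\|\quad\text{for all }x,y\in\Omega. \tag{1.2}$$

Li, Hu and Wang [12, Theorem 3.1] proved a unified criterion under (1.2), a rank assumption and the modified $L$-average Lipschitz condition. For constant $L$ (see also [11]) and under the modified $\gamma$-condition, their criteria are, respectively,
$$\beta L\le\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}},\qquad \beta\gamma\le 3-\kappa-2\sqrt{2-\kappa}. \tag{1.3}$$
Gonçalves and Oliveira [9] recast this theorem in terms of majorant functions. Argyros and Hilout [2, 3] and Argyros and George [1] refined it using recurrent functions and center conditions. In the affine invariant setting of [7], Bock's contraction theorem [4] has a first-step condition linear in $1-\kappa$. All these results rest on a two-point inequality of the form (1.2), imposed at least along the steps.

Condition (1.2) has two drawbacks. It is not local: one point $y$ at which $DF(y)$ nearly loses rank restricts the residual everywhere. Also, it bounds a norm, although local convergence is governed by a spectral radius, which Wedin identified as a curvature (see [13]).

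This paper removes the two-point inequality. To describe the results, suppose that $F$ is $C^2$ and let
$$S(x)=\sum_{i=1}^l N_i(x)\nabla^2F_i(x),\qquad M(x)=(DF(x)^*DF(x))^\dagger S(x). \tag{1.4}$$
Assume that
$$\|DF(x)^\dagger D^2F(x)\|\le W(\|x-x_0\|),\qquad \|M(x)\|\le K(\|x-x_0\|)$$
on a ball of radius $r$ about $x_0$ whose closure lies in $\Omega$, where $W>0$ and $K<1$ are nondecreasing. In section 3 we prove that (1.1) converges whenever
$$\beta\le\int_0^r(1-K(t))\exp\Big(-\int_0^tW(u)\,du\Big)dt. \tag{1.5}$$
For every $W$ and $K$, all the error bounds are attained by one system. For any larger $\beta$, some system obeying the same bounds has no stationary point in the ball. The theorem of [12] corresponds to one choice of $W$ and $K$. Another choice replaces (1.3) by
$$\beta L\le\frac{1-\kappa}2,\qquad \beta\gamma\le(1-\kappa)(3-2\sqrt2), \tag{1.6}$$
and needs only $\|M(x)\|\le\kappa$, which is the limiting case $y\to x$ of (1.2).

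In section 4 we keep the Lipschitz and rank assumptions of [12], but assume only that the spectral radius of $M(x)$ is at most $\kappa<1$. With the first step measured in the image space, we obtain a criterion which is optimal within a factor $3/2$. It covers systems for which (1.2) fails by an arbitrarily large factor even for the pair $(x_0,x_1)$. Section 5 contains applications, including a point estimate for analytic systems of constant rank, and two examples.

The optimality statements concern the pointwise hypotheses. We do not determine the best threshold for the smaller class defined by (1.2).

## 2 Preliminaries

Let $0<R<\infty$ and $\beta>0$. Let $W:[0,R)\to(0,\infty)$ and $K:[0,R)\to[0,\infty)$ be nondecreasing and right-continuous, with $K(0)<1$. Define the weight $g$ and the majorizing function $h$ by
$$g(t)=\exp\Big(-\int_0^tW(u)\,du\Big),\qquad h(t)=\beta-\int_0^t(1-K(u))g(u)\,du,$$
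and set
$$r=\sup\{t\in[0,R):K(t)<1\},\qquad b=\int_0^r(1-K(u))g(u)\,du.$$
The majorizing sequence is
$$t_0=0,\qquad t_{n+1}=t_n+\frac{h(t_n)}{g(t_n)}. \tag{2.1}$$
For $t\ge0$ and $s>0$ with $t+s<R$, let
$$q(t,s)=\frac1{s\,g(t+s)}\Big(s\,g(t)-\int_t^{t+s}(1-K(u))g(u)\,du\Big). \tag{2.2}$$
Since $g'=-Wg$ a.e., integration by parts gives
$$q(t,s)=\int_0^1\frac{g(t+\theta s)}{g(t+s)}\big[(1-\theta)s\,W(t+\theta s)+K(t+\theta s)\big]d\theta. \tag{2.3}$$

**Lemma 2.1.** *Suppose that $\beta\le b$.*

*(i) The function $h$ has exactly one zero $t^*$ in $(0,r]$, and $\{t_n\}$ increases strictly to $t^*$.*

*(ii) The function $q(t,s)$ is nondecreasing in $s$, and $t_{n+2}-t_{n+1}=q(t_n,t_{n+1}-t_n)(t_{n+1}-t_n)$.*

*Proof.* (i) The function $h$ is continuous and strictly decreasing on $[0,r]$, with $h(0)=\beta$ and $h(r)=\beta-b\le0$. This gives $t^*$. As $g$ is strictly decreasing, for $0\le t<t^*$ we have
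$$0<h(t)=\int_t^{t^*}(1-K(u))g(u)\,du<g(t)(t^*-t).$$
Hence $t_n<t_{n+1}<t^*$ by induction. Since $g\le1$, we get $h(t_n)\le t_{n+1}-t_n\to0$, so $t_n\to t^*$.

(ii) The quotient in (2.3) equals $\exp\big(s\int_\theta^1W(t+us)\,du\big)$. Both factors of the integrand are therefore nonnegative and nondecreasing in $s$. The identity follows from (2.2) and $g(t_n)(t_{n+1}-t_n)=h(t_n)$. ∎

We write $A^*$ for the transpose of $A$. Recall that $AA^\dagger$ and $A^\dagger A$ are the orthogonal projections onto $\operatorname{im}A$ and $(\ker A)^\perp=\operatorname{im}A^\dagger$, and that
$$A^\dagger=(A^*A)^\dagger A^*,\qquad (A^*A)^\dagger=A^\dagger A^{\dagger*},\qquad \ker A^\dagger=\ker A^*.$$
The map $A\mapsto A^\dagger$ is smooth on the manifold of matrices of a given rank. Its derivative was computed by Golub and Pereyra [8], and we use their formulas in the following form.

**Proposition 2.1.** *Let $J$ be a locally Lipschitz curve of matrices of constant rank. Then $G=J^\dagger$ and $P=JG$ are locally Lipschitz, and wherever $J$ is differentiable,*
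$$G'=-GJ'G+GG^*J'^*(I-P)+(I-GJ)J'^*G^*G, \tag{2.4}$$
$$P'=(I-P)J'G+G^*J'^*(I-P). \tag{2.5}$$

## 3 Convergence criterion under pointwise conditions

We denote open and closed balls by $B(x,\rho)$ and $\overline B(x,\rho)$. From now on, $x_0\in\Omega$, $\beta=\|\Psi(x_0)\|>0$, and $\{x_n\}$ is generated by (1.1). Since [12] does not assume second derivatives, we define the pointwise quantities without them.

**Definition 3.1.** Let $DF$ be Lipschitz near $x$. For a unit vector $e$, let $\mathcal H(x,e)$ be the set of cluster points of $(DF(x+\tau e)-DF(x))/\tau$ as $\tau\downarrow0$. Put
$$\omega_F(x)=\sup\|DF(x)^\dagger H\|,\qquad \kappa_F(x)=\sup\|(DF(x)^*DF(x))^\dagger H^*N(x)\|,$$
where the suprema run over all unit vectors $e$ and all $H\in\mathcal H(x,e)$.

If $F$ is $C^2$, then $H=D^2F(x)e$ and $H^*N(x)=S(x)e$. Thus $\omega_F(x)=\|DF(x)^\dagger D^2F(x)\|$ and $\kappa_F(x)=\|M(x)\|$.

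**Definition 3.2.** Let $0<\rho\le R$ and $B(x_0,\rho)\subseteq\Omega$. We say that $F$ satisfies the *$(W,K)$-condition* on $B(x_0,\rho)$ if $DF$ is locally Lipschitz there and
$$\omega_F(x)\le W(\|x-x_0\|),\qquad \kappa_F(x)\le K(\|x-x_0\|)\qquad\text{for all }x\in B(x_0,\rho). \tag{3.1}$$

The main theorem rests on two lemmas. The first shows that no separate rank assumption is needed.

**Lemma 3.1.** *If $DF$ is locally Lipschitz and $\omega_F$ is locally bounded on an open ball $U$, then $DF$ has constant rank on $U$.*

*Proof.* Let $p$ be the maximal rank on $U$, attained at $x$. We may assume $p\ge1$. If the rank is not constant, there is a segment $x+\tau e$, $0\le\tau\le\tau_0$, in $U$, with $\|e\|=1$, such that $J(\tau)=DF(x+\tau e)$ has rank $p$ for $\tau<\tau_0$ and smaller rank at $\tau_0$. Put $G=J^\dagger$.

Fix $\tau\in(0,\tau_0)$ at which $J$ and $\|G\|$ are differentiable. Choose unit vectors $u\in\operatorname{im}J(\tau)$ and $v\in(\ker J(\tau))^\perp$ with $G(\tau)u=\|G(\tau)\|v$. The nonnegative function $\|G(\cdot)\|-\langle v,G(\cdot)u\rangle$ vanishes at $\tau$, so (2.4) gives
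$$\|G\|'=\langle v,G'u\rangle=-\langle v,GJ'Gu\rangle\le\omega_F(x+\tau e)\|G\|.$$
By Gronwall's inequality, $\|G\|$ is bounded on $[0,\tau_0)$. Thus the $p$-th singular value $1/\|G\|$ of $J$ stays away from zero, contradicting $\operatorname{rank}J(\tau_0)<p$. ∎

The second lemma takes the place of (1.2). It follows a defect continuously along the step.

**Lemma 3.2.** *Let $DF$ be locally Lipschitz and of constant rank on an open ball containing $x$ and $x_+=x-\Psi(x)$. Let $s=\|\Psi(x)\|>0$, $e=-\Psi(x)/s$ and $z(\tau)=x+\tau e$. Suppose that $t\ge0$, $t+s<R$ and*
$$\omega_F(z(\tau))\le W(t+\tau),\qquad\kappa_F(z(\tau))\le K(t+\tau)\qquad(0\le\tau\le s). \tag{3.2}$$
*Then $\|\Psi(x_+)\|\le q(t,s)\,s$.*

*Proof.* Put $J(\tau)=DF(z(\tau))$, $G=J^\dagger$, $P=JG$ and
$$V(\tau)=F(z(\tau))+(s-\tau)J(\tau)e. \tag{3.3}$$
Then $V$ is Lipschitz on $[0,s]$, and
$$V(0)=N(x),\qquad V(s)=F(x_+),\qquad (I-P)V=N(z),\qquad V'=(s-\tau)J'e\ \text{ a.e.} \tag{3.4}$$
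The Lipschitz curve $w=GV$ satisfies $w(0)=0$ and $w(s)=\Psi(x_+)$. By (2.4) and (3.4), almost everywhere
$$w'=(s-\tau)GJ'e-GJ'w+GG^*J'^*N(z)+(I-GJ)J'^*G^*w.$$
The last term lies in $\ker J$, so it is orthogonal to $w$. Moreover, $J'(\tau)\in\mathcal H(z(\tau),e)$. Taking the inner product with $w$ and using (3.2), we obtain
$$\|w\|'\le W(t+\tau)\big(s-\tau+\|w\|\big)+K(t+\tau)\quad\text{a.e.}$$
This includes almost every zero of $w$, since $\|w\|'=0$ there.

Hence $y(\tau)=\|w(\tau)\|+s-\tau$ satisfies
$$\frac{d}{d\tau}\big(g(t+\tau)y(\tau)\big)\le-(1-K(t+\tau))\,g(t+\tau)\quad\text{a.e.}$$
Integrating over $[0,s]$, with $y(0)=s$ and $y(s)=\|\Psi(x_+)\|$, gives the assertion by (2.2). ∎

**Theorem 3.1.** *Suppose that*
$$\beta\le b,\qquad \overline B(x_0,t^*)\subseteq\Omega,$$
*and that $F$ satisfies the $(W,K)$-condition on $B(x_0,t^*)$. Then $\{x_n\}$ stays in $B(x_0,t^*)$ and converges to a zero $x^*\in\overline B(x_0,t^*)$ of $\Psi$. For all $n\ge0$,*
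$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n, \tag{3.5}$$
$$\|x_{n+2}-x_{n+1}\|\le\frac{t_{n+2}-t_{n+1}}{t_{n+1}-t_n}\,\|x_{n+1}-x_n\|. \tag{3.6}$$

*Proof.* By Lemma 3.1, the rank is constant on $B(x_0,t^*)$. Write $s_n=\|\Psi(x_n)\|$. We show by induction that
$$\|x_n-x_0\|\le t_n,\qquad s_n\le t_{n+1}-t_n. \tag{3.7}$$
This holds for $n=0$. Assume it for some $n$. If $s_n=0$, the sequence is constant from $x_n$ on, and there is nothing to prove. Otherwise the segment $z(\tau)$ from $x_n$ to $x_{n+1}$ satisfies
$$\|z(\tau)-x_0\|\le t_n+\tau\le t_{n+1}<t^*.$$
Since $W$ and $K$ are nondecreasing, (3.2) holds with $t=t_n$. Lemmas 3.2 and 2.1(ii) give
$$s_{n+1}\le q(t_n,s_n)\,s_n\le q(t_n,t_{n+1}-t_n)\,s_n=\frac{t_{n+2}-t_{n+1}}{t_{n+1}-t_n}\,s_n.$$
This proves (3.6) and completes the induction.

By Lemma 2.1(i), $\{x_n\}$ converges to some $x^*\in\overline B(x_0,t^*)$, and (3.5) holds. Finally,
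$$DF(x_n)^*F(x_n)=DF(x_n)^*DF(x_n)(x_n-x_{n+1})\to0.$$
Therefore $DF(x^*)^*F(x^*)=0$, that is, $\Psi(x^*)=0$. ∎

**Remark 3.1.** The theorem remains true if the second inequality in (3.1) is replaced by
$$\kappa_F(x)\le K(\max\{\beta,\|x-x_0\|\})\quad\text{and}\quad\|\Psi(x_1)\|\le t_2-t_1. \tag{3.8}$$
Indeed, the second condition supplies the induction step from $0$ to $1$. For $n\ge1$ we have $t_n\ge\beta$, so the first condition gives the bound on $\kappa_F$ in (3.2).

We show next that neither the criterion nor the estimates can be improved.

**Theorem 3.2.** *Let $W$, $K$ and $\beta$ be as in section 2, and let $\Omega=(-R-1,R+1)$ and $x_0=0$. There is a $C^1$ map $F:\Omega\to\mathbb R^2$ with $\|\Psi(x_0)\|=\beta$ which satisfies the $(W,K)$-condition on $B(x_0,R)$ and has the following properties.*

*(i) If $\beta\le b$, then $x_n=t_n$ for all $n$. Hence equality holds in (3.5) and (3.6).*

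*(ii) If $\beta>b$, then $\Psi$ has no zero in $B(x_0,R)$, and the iteration leaves this ball after finitely many steps.*

*Proof.* Extend $g$ continuously to $\mathbb R$ by constants. Let $k=\min\{K,1\}$ on $[0,R)$ and $k=0$ elsewhere. Put
$$f(x)=\beta-\int_0^x(1-k)g\,du,\qquad \varrho(x)=\Big(C-2\int_0^xfg\,du\Big)^{1/2},$$
where $C$ is so large that $\varrho^2>f^2+1$ on $\Omega$. Define
$$\vartheta(x)=\int_0^x\frac{g\sqrt{\varrho^2-f^2}}{\varrho^2}\,du,\qquad F=\varrho\,(\cos\vartheta,\sin\vartheta)^T.$$
Then $F$ is $C^1$, and $\varrho'=-fg/\varrho$ gives
$$\|F'\|^2=g^2,\qquad\langle F,F'\rangle=-fg. \tag{3.9}$$
Consequently, on $(-R,R)$,
$$\Psi=-f/g,\qquad N=F+(f/g)F',\qquad\|N\|^2=\varrho^2-f^2.$$

On this interval $f$, $g$ and $F'$ are locally Lipschitz and have one-sided derivatives everywhere. Differentiating (3.9) from either side, with $k$ replaced by the corresponding one-sided limit, we find
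$$\langle F',F''\rangle=gg',\qquad\langle N,F''\rangle=-kg^2. \tag{3.10}$$
Since $|g'(x)|/g(x)\le W(|x|)$ and $k(x\pm)\le K(|x|)$, the $(W,K)$-condition follows.

The iteration is $x_{n+1}=x_n+f(x_n)/g(x_n)$. As $f=h$ on $[0,r]$, assertion (i) follows. If $\beta>b$, then $f/g\ge f\ge\beta-b>0$ on $(-R,R)$, which proves (ii). ∎

We now turn to the setting of [12]. Let $L$ be positive and nondecreasing on an interval $[0,R_L)$. Only its integrals enter the hypotheses, so we take it right-continuous. Put
$$a(t)=1-\int_0^tL(u)\,du,\qquad r_0=\sup\{t<R_L:a(t)>0\},\qquad b_0=\int_0^{r_0}a(t)\,dt.$$
Note that $r_0<\infty$.

**Definition 3.3.** Let $0<\rho\le r_0$ and $B(x_0,\rho)\subseteq\Omega$. We say that $F$ satisfies *condition (L)* on $B(x_0,\rho)$ if $\operatorname{rank}DF(x)\le\operatorname{rank}DF(x_0)$ on this ball and
$$\|DF(x_0)^\dagger\|\,\|DF(x')-DF(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|x'-x\|}L(u)\,du \tag{3.11}$$
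whenever $\|x-x_0\|+\|x'-x\|<\rho$.

Inequality (3.11) is the modified $L$-average Lipschitz condition of [12].

**Lemma 3.3.** *Under condition (L) on $B(x_0,\rho)$, the derivative $DF$ is locally Lipschitz and of constant rank there. For $t=\|x-x_0\|<\rho$ and $H\in\mathcal H(x,e)$,*
$$\|DF(x)^\dagger\|\le\frac{\|DF(x_0)^\dagger\|}{a(t)},\qquad\|DF(x_0)^\dagger\|\,\|H\|\le L(t),\qquad\omega_F(x)\le\frac{L(t)}{a(t)}. \tag{3.12}$$
*If (1.2) also holds, then $\kappa_F\le\kappa$ on $B(x_0,\rho)$.*

*Proof.* Local Lipschitz continuity and the second bound follow directly from (3.11). Let $p=\operatorname{rank}DF(x_0)$, which is positive because $\beta>0$. By (3.11) and Weyl's inequality, the $p$-th singular value of $DF(x)$ is at least $a(t)/\|DF(x_0)^\dagger\|$. This gives the constancy of the rank and the first bound, and hence the third.

Since $DF(x)^*N(x)=0$, we have
$$DF(y)^\dagger N(x)=(DF(y)^*DF(y))^\dagger(DF(y)-DF(x))^*N(x).$$
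Take $y=x+\tau e$ in (1.2), divide by $\tau$, and let $\tau\downarrow0$ along a sequence defining $H$. The Moore-Penrose inverse is continuous at constant rank, so $\kappa_F(x)\le\kappa$. ∎

For the rest of this section take $R=r_0$ and $W=L/a$, so that $g=a$.

**Corollary 3.1.** *Let $0\le\kappa<1$ and $K\equiv\kappa$. Suppose that*
$$\beta\le(1-\kappa)b_0,\qquad\overline B(x_0,t^*)\subseteq\Omega,$$
*and that condition (L) and $\kappa_F\le\kappa$ hold on $B(x_0,t^*)$. Then the conclusions of Theorem 3.1 hold, and*
$$\|x_n-x^*\|\le\Big(\frac{1+\kappa}2\Big)^nt^*. \tag{3.13}$$
*Conversely, for each $\beta>(1-\kappa)b_0$ there is a system with $m=1$, $l=2$ and $\|\Psi(x_0)\|=\beta$ which satisfies condition (L) and $\kappa_F\le\kappa$ on $B(x_0,r_0)$, and for which $\Psi$ has no zero in this ball.*

*Proof.* Theorem 3.1 applies by Lemma 3.3. As $a$ is concave and nonnegative,
$$h(t)=(1-\kappa)\int_t^{t^*}a(u)\,du\ge\frac{1-\kappa}2\,a(t)(t^*-t).$$
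Thus $t^*-t_{n+1}\le\frac{1+\kappa}2(t^*-t_n)$, and (3.13) follows.

For the converse, put $a_\varepsilon(t)=1-(1-\varepsilon)\int_0^tL(u)\,du$, with $\varepsilon\in(0,1)$ so small that $\beta>(1-\kappa)\int_0^{r_0}a_\varepsilon(t)\,dt$. Apply Theorem 3.2(ii) with $(1-\varepsilon)L/a_\varepsilon$ in place of $W$. The vectors $F'$ and $N$ form an orthogonal basis of $\mathbb R^2$, so (3.10) gives
$$\|F''(x)\|\le(1-\varepsilon)L(|x|)+1/\|N(x)\|.$$
For large $C$ this is at most $L(|x|)$. Since $\|F'(0)\|=1$, integration yields (3.11). ∎

**Corollary 3.2.** *Assume (1.2). Suppose that $\beta\le b$, that $\overline B(x_0,t^*)\subseteq\Omega$, that condition (L) holds on $B(x_0,t^*)$, and that*
$$K(u)\ge\kappa\min\{1,a(\beta)/a(u)\}\qquad(0\le u<r_0). \tag{3.14}$$
*Then the conclusions of Theorem 3.1 hold.*

*Proof.* We verify (3.8). Its first part follows from Lemma 3.3 and $K(\beta)\ge\kappa$. For the second, write
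$$F(x_1)=N(x_0)+\big[F(x_1)-F(x_0)-DF(x_0)(x_1-x_0)\big].$$
By (1.2), (3.11), (3.12) and (3.14),
$$\|\Psi(x_1)\|\le\kappa\beta+\frac1{a(\beta)}\int_0^\beta(1-a(u))\,du\le\frac{h(\beta)}{a(\beta)}=t_2-t_1.\qquad∎$$

**Remark 3.2.** For $\kappa a(\beta)\le\lambda<1$, the function $K=\lambda/a$ satisfies (3.14) and gives
$$h(t)=\beta-(1-\lambda)t+\int_0^tL(u)(t-u)\,du.$$
This is the majorizing function $h_\lambda$ of [12], and $b$, $t^*$ and $t_n$ become their $b_\lambda$, $t_\lambda^*$ and $t_{\lambda,n}$. This case of Corollary 3.2 is therefore [12, Theorem 3.1]. It also locates the loss in that theorem: $h_\lambda$ allows for a growth of $\kappa_F$ like $\lambda/a$, although $\kappa_F\le\kappa$.

## 4 Convergence criterion under a curvature condition

We now measure the effect of the residual in the image space.

**Definition 4.1.** Let $DF$ be Lipschitz near $x$. The *residual curvature* $\chi_F(x)$ is the infimum of all $c\ge0$ such that
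$$\|DF(x)^{\dagger*}H^*N(x)\|\le c\,\|DF(x)e\|$$
for all unit vectors $e$ and all $H\in\mathcal H(x,e)$.

**Lemma 4.1.** *Let $F$ be $C^2$, with derivative of constant positive rank near $x$, and let $J=DF(x)$. Then $\chi_F(x)$ is the spectral radius of $M(x)$. It is also the least $c$ such that*
$$|\langle S(x)v,v\rangle|\le c\,\|Jv\|^2 \tag{4.1}$$
*for all $v\in\mathbb R^m$, or equivalently for all $v\in(\ker J)^\perp$.*

*Proof.* Let $v\in\ker J$. Differentiating $DF(y)\big(I-DF(y)^\dagger DF(y)\big)v=0$ at $y=x$ shows that $D^2F(x)(e,v)\in\operatorname{im}J$ for every $e$. Hence $S(x)v=0$.

By symmetry, $S(x)=J^*AJ$ with $A=J^{\dagger*}S(x)J^\dagger$. The matrix $A$ is symmetric and vanishes on $(\operatorname{im}J)^\perp$. Therefore both $\chi_F(x)$ and the least constant in (4.1) equal $\|A\|$. Finally, $A$ has the same nonzero eigenvalues as $J^\dagger J^{\dagger*}S(x)=M(x)$. ∎

In particular, $\chi_F\le\kappa_F$ for such systems. At a stationary point $x^*$ with injective derivative, the iteration map in (1.1) has derivative $-M(x^*)$. Thus $\chi_F(x^*)$ is Wedin's convergence factor [13], and $x^*$ is unstable if $\chi_F(x^*)>1$.

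Let $0\le\kappa<1$, and put
$$\tilde\beta=\|DF(x_0)^\dagger\|\,\|P(x_0)F(x_0)\|\ \ (\ge\beta),\qquad\nu=\frac{1+3\kappa}{1+\kappa}\in[1,2).$$
In this section, $t^*$, $t_n$ and $q$ are the objects of section 2 for $R=r_0$, $W=\nu L/a$ and $K\equiv\kappa$, with $\tilde\beta$ in place of $\beta$. Thus $g=a^\nu$.

**Theorem 4.1.** *Suppose that*
$$\tilde\beta\le(1-\kappa)\int_0^{r_0}a(t)^\nu\,dt,\qquad\overline B(x_0,t^*)\subseteq\Omega, \tag{4.2}$$
*and that condition (L) and $\chi_F\le\kappa$ hold on $B(x_0,t^*)$. Then $\{x_n\}$ converges to a zero $x^*\in\overline B(x_0,t^*)$ of $\Psi$, and the estimates (3.5) hold.*

*Proof.* Multiplying $F$ by a constant, we may assume $\|DF(x_0)^\dagger\|=1$. Let $\eta_n=\|P(x_n)F(x_n)\|$. We prove by induction that
$$\|x_n-x_0\|\le t_n,\qquad\eta_n\le a(t_n)(t_{n+1}-t_n). \tag{4.3}$$
This holds for $n=0$. Assume it for $n$, and write $t=t_n$, $\mu=t_{n+1}-t_n$ and $s=\|\Psi(x_n)\|$. By (3.12), $s\le\eta_n/a(t)\le\mu$, so $\|x_{n+1}-x_0\|\le t_{n+1}$. If $s=0$, then $\eta_{n+1}=0$. So let $s>0$.

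Use the notation of Lemma 3.2 and its proof with $x=x_n$, and set $p=PV$. Then $p(0)=0$ and $\|p(s)\|=\eta_{n+1}$. By (2.5) and (3.4),
$$p'=(s-\tau)PJ'e+G^*J'^*N(z)+(I-P)J'GV\quad\text{a.e.}$$
The last term is orthogonal to $p$. Hence, by (3.12) and Definition 4.1,
$$\|p\|'\le(s-\tau)L(t+\tau)+\kappa\|J(\tau)e\|\quad\text{a.e.}$$
Moreover, $\|J(\tau)e\|\le\eta_n/s+\int_0^\tau L(t+u)\,du$. Integrating, and using $s\le\mu$ and (4.3), we get
$$\eta_{n+1}\le\kappa a(t)\mu+(1+\kappa)E,\qquad E:=\int_0^\mu(\mu-\tau)L(t+\tau)\,d\tau. \tag{4.4}$$

We compare this with the majorizing sequence. Put $\xi(\tau)=a(t+\tau)/a(t+\mu)\ge1$ for $0\le\tau\le\mu$. By Lemma 2.1(ii) and (2.3),
$$a(t_{n+1})(t_{n+2}-t_{n+1})=\int_0^\mu\xi^{\nu-1}\big[\nu(\mu-\tau)L(t+\tau)+\kappa a(t+\tau)\big]d\tau.$$
We have $\xi^{\nu-1}\ge1+(\nu-1)\ln\xi\ge1+(\nu-1)(1-1/\xi)\ge1$. Also,
$$\int_0^\mu a(t+\tau)\,d\tau=a(t)\mu-E,\qquad\int_0^\mu\big(a(t+\tau)-a(t+\mu)\big)d\tau=\int_0^\mu\tau L(t+\tau)\,d\tau\ge E,$$
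where the inequality holds because $L$ is nondecreasing. It follows that
$$a(t_{n+1})(t_{n+2}-t_{n+1})\ge\nu E+\kappa\big(a(t)\mu-E\big)+\kappa(\nu-1)E=\kappa a(t)\mu+(1+\kappa)E.$$
With (4.4), this completes the induction. In particular, $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for all $n$, and we conclude as in Theorem 3.1. ∎

**Proposition 4.1.** *The bound on $\tilde\beta$ in (4.2) is at least $\frac23(1-\kappa)b_0$. No bound larger than $(1-\kappa)b_0$ guarantees a zero of $\Psi$ in $B(x_0,r_0)$ for all systems satisfying condition (L) and $\chi_F\le\kappa$ on that ball.*

*Proof.* Since $a^\nu\ge a^2$, the first assertion follows once we show $\int_0^{r_0}a(3a-2)\,dt\ge0$. This is clear if $a\ge2/3$ throughout. Otherwise take $t'<r_0$ with $a(t')=2/3$. Then $a(3a-2)\ge a(3a-2)L/L(t')$ on both sides of $t'$, and
$$\int_0^{r_0}a(3a-2)L\,dt=a(r_0)^2-a(r_0)^3\ge0.$$
The second assertion follows from Corollary 3.1, because $\chi_F=\kappa_F$ and $\tilde\beta=\beta$ when $m=1$. ∎

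## 5 Applications

We specialize first to the two classical choices of $L$, and then derive a point estimate for analytic systems.

### 5.1 Kantorovich type condition

For constant $L$ we have $r_0=1/L$, $b_0=1/(2L)$ and $\int_0^{r_0}a^\nu dt=1/((\nu+1)L)$. Corollary 3.1 and Theorem 4.1 give the following result.

**Theorem 5.1.** *Let $L$ be constant and $0\le\kappa<1$. Suppose that one of the following holds.*

*(i) $\beta L\le\frac{1-\kappa}2$, and $\kappa_F\le\kappa$ on $B(x_0,t^*)$, where $Lt^*=1-\big(1-\frac{2\beta L}{1-\kappa}\big)^{1/2}$.*

*(ii) $\tilde\beta L\le\frac{1-\kappa^2}{2(1+2\kappa)}$, and $\chi_F\le\kappa$ on $B(x_0,t^*)$, where $Lt^*=1-\big(1-\frac{(\nu+1)\tilde\beta L}{1-\kappa}\big)^{1/(\nu+1)}$.*

*If $\overline B(x_0,t^*)\subseteq\Omega$ and condition (L) holds on $B(x_0,t^*)$, then $\{x_n\}$ converges to a zero of $\Psi$ in $\overline B(x_0,t^*)$.*

For $0<\kappa<1$ the denominator in (1.3) exceeds $2(1-\kappa)$. The threshold in (i) is therefore strictly larger than that of [12, Theorem 5.1].

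### 5.2 $\gamma$-condition

A $C^2$ map satisfies the modified $\gamma$-condition of [12] on a ball about $x_0$ if, on that ball,
$$\|DF(x_0)^\dagger\|\,\|D^2F(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.$$
Integration gives (3.11) with $L(u)=2\gamma(1-\gamma u)^{-3}$. Here $a(t)=2-(1-\gamma t)^{-2}$ and $b_0=(3-2\sqrt2)/\gamma$, so Corollary 3.1 takes the following form.

**Theorem 5.2.** *Let $0\le\kappa<1$ and $\bar\alpha:=\beta\gamma/(1-\kappa)\le3-2\sqrt2$, and put*
$$t^*=\frac{1+\bar\alpha-\sqrt{(1+\bar\alpha)^2-8\bar\alpha}}{4\gamma}.$$
*Suppose that $\overline B(x_0,t^*)\subseteq\Omega$. Suppose also that the modified $\gamma$-condition, $\operatorname{rank}DF(x)\le\operatorname{rank}DF(x_0)$ and $\kappa_F\le\kappa$ hold on $B(x_0,t^*)$. Then $\{x_n\}$ converges to a zero $x^*$ of $\Psi$, and (3.13) holds.*

The function $3-\kappa-2\sqrt{2-\kappa}$ is strictly convex and agrees with $(1-\kappa)(3-2\sqrt2)$ at $\kappa=0$ and $\kappa=1$. Hence the threshold is strictly larger than that of [12, Theorem 5.3] for $0<\kappa<1$. Some rounded values follow.

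| $\kappa$ | $\beta L$ in (1.3) | $\beta L$ in (1.6) | $\beta\gamma$ in (1.3) | $\beta\gamma$ in (1.6) |
|---|---|---|---|---|
| 0.5 | 0.172 | 0.25 | 0.0505 | 0.0858 |
| 0.9 | 0.00551 | 0.05 | 0.00238 | 0.0172 |
| 0.99 | 0.0000505 | 0.005 | 0.0000249 | 0.00172 |

### 5.3 A point estimate for large residuals

The Smale type results of [12] require (1.2) on a whole domain. Theorem 4.1 allows us to use the residual at $x_0$ alone. Let $F$ be analytic on an open set $\Omega$. Following [5, 6], take $\gamma>0$ with
$$\|DF(x_0)^\dagger\|\,\|D^kF(x_0)\|\le k!\,\gamma^{k-1}\qquad(k\ge2).$$

**Theorem 5.3.** *Let $\chi_0=\chi_F(x_0)<1$, and put*
$$c=\gamma\|DF(x_0)^\dagger\|\,\|N(x_0)\|,\qquad\rho=\frac{1-\chi_0}{50\gamma(1+c)}.$$
*Suppose that $\overline B(x_0,\rho)\subseteq\Omega$ and that $\operatorname{rank}DF(x)\le\operatorname{rank}DF(x_0)$ there (the latter is automatic if $DF(x_0)$ is injective). If*
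$$\gamma\tilde\beta\le\frac{(1-\chi_0)^2}{75(1+c)}, \tag{5.1}$$
*then $\{x_n\}$ converges to a zero $x^*$ of $\Psi$ with $\|x^*-x_0\|\le\dfrac{3\tilde\beta}{2(1-\chi_0)}$.*

*Proof.* Rescaling $x$ and $F$, we may assume $\gamma=\|DF(x_0)^\dagger\|=1$. Then $\rho\le0.02$ and $\beta\le\tilde\beta\le0.02$. Let $t=\|x-x_0\|<\rho$, and abbreviate $a=2-(1-t)^{-2}$, $L=2(1-t)^{-3}$, $J=DF(x)$, $J_0=DF(x_0)$ and $N_0=N(x_0)$. The Taylor series at $x_0$ gives
$$\|D^2F(x)\|\le L,\qquad\|D^2F(x)-D^2F(x_0)\|\le L-2.$$
In particular, condition (L) holds on $B(x_0,\rho)$. By convexity on $[0,0.02]$, we have $1-a\le2.07t$ and $L-2\le6.25t$. Hence
$$a\ge0.958,\qquad L\le2.125,\qquad a^{-2}\le1.09,\qquad a^{-2}-1\le4.52t.$$

We first estimate the change of the residual. We have
$$N(x)-N_0=-J^{\dagger*}(J-J_0)^*N_0+(I-P(x))(F(x)-N_0),$$
$$F(x)-N_0=J_0\Psi(x_0)+\int_0^1DF(x_0+\theta(x-x_0))(x-x_0)\,d\theta.$$
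Each derivative in the second line is within $1-a$ of $J$, and $(I-P(x))J=0$. Therefore
$$\|N(x)-N_0\|\le(1-a)(c/a+\beta+t)\le(2.17c+0.09)t,$$
and consequently
$$\|S(x)-S(x_0)\|\le c(L-2)+L\|N(x)-N_0\|\le(11c+0.2)t.$$

If $v\perp\ker J$ and $\|Jv\|=1$, then $\|v\|\le1/a$ and $\|J_0v\|\le1+(1-a)/a=1/a$. Lemma 4.1, applied at $x$ and at $x_0$, gives
$$\chi_F(x)\le a^{-2}\big(\chi_0+\|S(x)-S(x_0)\|\big)\le\chi_0+12(1+c)t\le\kappa:=\chi_0+\tfrac14(1-\chi_0).$$

Put $\rho'=3\tilde\beta/(2(1-\chi_0))$. By (5.1), $\rho'\le\rho$. Moreover,
$$(1-\kappa)\int_0^{\rho'}a(u)^\nu du\ge\tfrac34(1-\chi_0)(0.958)^2\rho'>\tilde\beta.$$
Thus Theorem 4.1 applies with $t^*\le\rho'$. ∎

Suppose that $x^*$ is a stationary point near which the rank is constant and positive, and that $\chi_F(x^*)<1$. Then every $x_0$ close enough to $x^*$ passes the test (5.1), however large $\|F(x^*)\|$ is. Indeed, $\chi_F$ is continuous, $\gamma$ can be chosen locally constant by Cauchy's estimates, and $\tilde\beta\to0$ as $x_0\to x^*$.

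### 5.4 Concluding remark

Theorems 3.1 and 3.2 determine the exact threshold and the exact error bounds under the $(W,K)$-condition. Under the curvature condition we have located the threshold only within a factor $3/2$. We end with two examples to which no theorem assuming (1.2) applies.

**Example 5.1.** Take the system of Theorem 3.2 with $R=1$, $W(t)=1/(1-t)$, $K\equiv\kappa\in(0,1)$ and $\beta=b=(1-\kappa)/2$. Theorem 3.1 applies with $t^*=1$. By (3.10), the tangent of $F$ turns between $0$ and $y$ through the angle
$$\phi(y)=\int_0^y\frac{\kappa(1-u)}{\|N(u)\|}\,du.$$
Since $\|N\|>1$, we have $0<\phi(1)<1/2$. Hence
$$\|DF(y)^\dagger N(0)\|=\frac{\|N(0)\|\sin\phi(y)}{1-y}\to\infty\qquad(y\uparrow1).$$
So (1.2) fails on $B(x_0,t^*)$ for every finite constant.

**Example 5.2.** For $\Lambda\ge1$, let $x_0=0$ and
$$F(x)=\Big(\xi_1,\ \Lambda\xi_2-1,\ 10\Lambda+\frac{\xi_1\xi_2}{20}\Big)^T,\qquad x=(\xi_1,\xi_2)^T\in\mathbb R^2.$$
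Then $\|DF(x_0)^\dagger\|=\tilde\beta=1$ and $x_1=(0,1/\Lambda)^T$, and condition (L) holds with $L=1/20$. For $\|x\|\le3$,
$$\|N(x)\|\le\|F(x)-DF(x)(x-x_1)\|=\Big|10\Lambda-\frac{\xi_1(\xi_2-1/\Lambda)}{20}\Big|\le10\Lambda+\frac38.$$
Since $\langle S(x)v,v\rangle=N_3(x)v_1v_2/10$ and $\|DF(x)v\|^2\ge2\Lambda|v_1v_2|$, we get $\chi_F\le0.52$ on this ball. As $0.48\cdot3\cdot0.85^2>1$, Theorem 4.1 applies with $\kappa=0.52$ and $t^*\le3$, for every $\Lambda$.

On the other hand, $F(x_1)=N(x_0)$, and so
$$\|DF(x_1)^\dagger N(x_0)\|=\|x_2-x_1\|=\frac1{2(1+(20\Lambda)^{-2})}>0.49\,\Lambda\,\|x_1-x_0\|.$$
Thus, as $\Lambda$ grows, (1.2) fails by an arbitrarily large factor already along the first step. Since $\beta=1/\Lambda$, the example also shows that $\tilde\beta$ cannot be replaced by $\beta$ in Theorem 4.1.
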